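\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\cS}{\mathcal S}
\newcommand{\cG}{\mathcal G}
\newcommand{\Adv}{\mathrm{Adv}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\br}{br}

\title{When do wrong branch lengths break\\ maximum-likelihood root reconstruction?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The maximum-likelihood estimate of the root state of a tree is computed, in practice, from edge parameters that are only estimates. For the two-state symmetric model, Clancy, Lyu, Roch and Sly proved that it remains accurate when all true and assumed edge correlations lie in $[1-\delta,1-\delta/2]$ with $\delta\le1/1190$. They asked how far this can be improved toward the Kesten--Stigum bound $\theta_c=1/\sqrt2$. I show that robustness extends all the way to that bound, on every binary tree, and I determine the sharp tolerance there. If all true and assumed correlations lie in $[\theta_c+\gamma,\theta_c+R\gamma]$ and $\gamma$ is small, the estimator beats random guessing uniformly in the tree when $R<17$. When $R>17$ its advantage can tend to zero. On a general tree with true correlation $\theta$ and assumed correlation $t<\theta$, I show that the computed magnetization has its threshold at $\br(T)\,\theta t=1$. The starting point is the calibration slope that Bahi used to describe a frozen graph neural network under homophily shift. A one-sided form of it needs no Gaussian assumption and can be propagated through any number of layers of belief propagation.
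\end{abstract}

\section{Introduction}\label{sec:intro}

A bit is placed at the root of a tree and copied along the edges with noise. The task is to recover it from the leaves. This is ancestral state reconstruction in phylogenetics, and it is also the local form of node classification on a sparse graph. The standard estimator is maximum likelihood, computed by belief propagation, or equivalently by Felsenstein's pruning algorithm~\cite{fel}. It takes the correlation of every edge as an input. With the true correlations it is optimal. On the complete binary tree with common correlation $\theta$ it then keeps an advantage over guessing exactly when $2\theta^2>1$, the Kesten--Stigum (KS) bound~\cite{ks,brz,ekps}.

The correlations supplied to the algorithm are never exactly right, and this causes two difficulties. \emph{(i)} The messages are no longer posterior means, so the optimality argument and the moment identities behind the classical proofs are lost. \emph{(ii)} Every level contributes an error, so continuity in the parameters gives no bound that is uniform in the depth. Clancy, Lyu, Roch and Sly~\cite{clrs} overcame both difficulties when mutations are rare. Their bound holds for true and assumed correlations in $[1-\delta,1-\delta/2]$ with $\delta\le1/1190$. They note the distance between this range and the KS bound, and leave the extent of possible improvement as an open problem.

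I approach the problem as one of calibration under shift. Bahi~\cite{bahi} studies a one-layer graph network that is tuned to one homophily and run at another. In a Gaussian model, the effect of the shift is a single number: a reported logit $x$ corresponds to true log-odds $\kappa x$. Belief propagation with wrong correlations is a deep nonlinear network under the same kind of shift. Its logits are not Gaussian and have no exact slope. However, the statement that the slope is \emph{at least} $\kappa$ has a distribution-free meaning, and it can be proved by induction over the tree.

\paragraph{Contributions.}
\textbf{(C1) A one-sided calibration slope} (Lemmas~\ref{lem:slope} and~\ref{lem:edge}). It is preserved when messages are added, and it crosses an edge under an explicit condition.
\textbf{(C2) Robustness up to the KS bound} (Theorem~\ref{thm:ks}). On any binary tree with $2\theta_v^2\ge1+\eps$, arbitrary relative errors of order $\eps$ in the branch lengths are tolerated.
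\textbf{(C3) The sharp tolerance at the bound} (Theorem~\ref{thm:sharp} and Corollary~\ref{cor:17}). The positive result and the counterexample meet at the constant $17$. In particular, the interval $[1-\delta,1-\delta/2]$ of~\cite{clrs} cannot be carried to the KS bound.
\textbf{(C4) A threshold on general trees} (Theorem~\ref{thm:gen} and Corollary~\ref{cor:br}) when the correlations are underestimated, with no bound on the degrees.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:setup} defines the model. Section~\ref{sec:theory} states the results, Section~\ref{sec:disc} discusses their limits, and Section~\ref{sec:concl} concludes. Appendix~\ref{app} contains the proofs.

\section{Related work}\label{sec:related}

\subsection{Reconstruction with known parameters}
Kesten and Stigum~\cite{ks} proved that reconstruction is possible above the bound. The converse is due to Bleher, Ruiz and Zagrebnov~\cite{brz} on regular trees, and to Evans, Kenyon, Peres and Schulman~\cite{ekps} on general trees, where the threshold is $\br(T)\theta^2=1$. Lyons~\cite{ly89} located the ferromagnetic Ising transition at $\br(T)t=1$. I borrow from Pemantle and Peres~\cite{pp} the comparison of a tree recursion with an electrical network. Moment expansions of the recursion near the bound are a standard tool~\cite{cccst,bcmr,sly}.

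\subsection{Reconstruction with wrong parameters}
Majority rules applied recursively to blocks of levels reach the KS bound on complete binary trees without knowing the individual correlations~\cite{mo98,mo04}. The question here concerns the likelihood estimator itself. The closest result is that of~\cite{clrs}, which also gives tail bounds on the magnetization. Those bounds underlie the later analysis of the likelihood landscape in the same regime~\cite{clr}.

\subsection{Spin glasses off the Nishimori line}
After a gauge transformation, the model becomes a biased $\pm J$ spin glass. Correct parameters correspond to the Nishimori line~\cite{nish}. Carlson, Chayes, Chayes, Sethna and Thouless~\cite{cccst} treat the Bethe lattice with the same parameters on all edges, and construct the ordered phases near their boundaries by bifurcation theory. Their spin-glass phase is the precedent for a decoder that is confident but uninformed. See~\cite{pei} for recent work on ferromagnetic boundaries below the Nishimori point. My counterexample depends on errors that vary between edges.

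\subsection{Calibration and mismatch}
The slope that motivates this paper is from~\cite{bahi}. A homophily-dependent temperature is studied in~\cite{hots}. Exact calibration of a log-likelihood ratio is known in coding theory as the symmetry condition~\cite{ru}, and exponential tilting with a free parameter is standard in mismatched decoding~\cite{mkls}. I combine the tilt with a stochastic order, which is what allows it to pass through the nonlinearity on an edge.

\subsection{Summary and positioning}
Table~\ref{tab} compares the guarantees.

\begin{table}[h]
\centering\small
\caption{\textbf{Guarantees for the likelihood decoder.} Here $\theta$ is the true correlation and $t$ is the assumed one.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Trees & Mismatch & Range\\
\midrule
\cite{ekps} & general & none & $\br(T)\theta^2>1$, sharp\\
\cite{cccst} & regular & same on all edges & near phase boundaries\\
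\cite{clrs} & binary & edge by edge & $\theta,t\in[1-\delta,1-\delta/2]$, $\delta\le1/1190$\\
Theorem~\ref{thm:ks} & binary & edge by edge & the whole KS regime\\
Theorem~\ref{thm:sharp} & binary & edge by edge & sharp tolerance at the KS bound\\
Corollary~\ref{cor:br} & general & $t<\theta$ & $\br(T)\theta t>1$, sharp for the magnetization\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem setup}\label{sec:setup}

\subsection{The broadcast model}
Let $T$ be a finite tree with root $o$ and at least one edge. It is \emph{binary} if every vertex other than a leaf has exactly two children. Leaves may lie at different depths. Each edge is indexed by its lower endpoint $v$ and has a \textbf{true correlation} $\theta_v\in(0,1]$. The root spin $\sigma_o$ is a uniform sign, and $\sigma_v=\eta_v\sigma_{\mathrm{parent}(v)}$, where the $\eta_v$ are independent signs with mean $\theta_v$. The branch length is $\ell_v=-\log\theta_v$. In the language of~\cite{bahi}, the homophily of the edge is $(1+\theta_v)/2$.

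\subsection{The frozen decoder}
The decoder uses deterministic \textbf{assumed correlations} $t_v\in(0,1)$, with assumed lengths $\hat\ell_v=-\log t_v$. It computes the magnetizations
\[
Z_v=\sigma_v\ \text{ at a leaf},\qquad Z_v=\tanh\sum_{w\text{ child of }v}\artanh(t_wZ_w)\ \text{ otherwise}.
\]
The maximum-likelihood estimate under the assumed model is $\sgn Z_o$, with ties broken by a fair coin. It is correct with probability $(1+\Adv)/2$, where $\Adv=\E[\sigma_o\sgn Z_o]$. All expectations are under the true model.

Put $X_v=\sigma_vZ_v$, $H_v=\artanh X_v$, and
\[
m_v=\E X_v,\qquad q_v=\E X_v^2 .
\]
Thus $m_v$ measures agreement with the truth and $q_v$ measures confidence. They are equal when all parameters are correct. With $f_t(h)=\artanh(t\tanh h)$, the recursion becomes
\begin{equation}\label{eq:rec}
H_v=\sum_{w\text{ child of }v}U_w,\qquad U_w=\eta_wf_{t_w}(H_w),
\end{equation}
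with $H=+\infty$ at the leaves. The variable $H_w$ depends only on the signs $\eta$ strictly below $w$. Hence it is independent of $\eta_w$, and the summands in~\eqref{eq:rec} are independent.

\subsection{Problem statement}
Call an interval $I\subset(0,1)$ \textbf{safe} if $\inf\Adv>0$, where the infimum is over all binary trees and all choices of $\theta_v,t_v\in I$. A safe interval must lie above $\theta_c=1/\sqrt2$. By~\cite{clrs}, the interval $[1-\delta,1-\delta/2]$ is safe for $\delta\le1/1190$. Do safe intervals of positive length exist everywhere above $\theta_c$, and how wide can they be?

\section{Theoretical analysis}\label{sec:theory}

\subsection{The one-sided calibration slope}
Let $\cG$ be the set of odd nondecreasing functions on $\mathbb R$. For $\kappa\ge0$, say that a bounded random variable $H$ has \textbf{slope at least $\kappa$}, written $H\in\cS_\kappa$, if
\begin{equation}\label{eq:def}
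\E\big[e^{-\kappa H}g(H)\big]\ge0\qquad\text{for all }g\in\cG .
\end{equation}

\begin{lemma}[Slope calculus]\label{lem:slope}
\emph{(a)} If $0\le\kappa'\le\kappa$, then $\cS_\kappa\subset\cS_{\kappa'}$.
\emph{(b)} The class $\cS_\kappa$ is closed under independent sums.
\emph{(c)} If $H\in\cS_\kappa$ and $\kappa\le2$, then $\E g(H)\ge\frac\kappa2\E[g(H)\tanh H]$ for all $g\in\cG$.
\emph{(d)} For all true and assumed correlations, $X_v$ and $U_v$ belong to $\cS_0$. So does $H_v$ when $v$ is not a leaf.
\end{lemma}

\begin{remark}[Reading the definition]
Suppose the logit $2H$ is Gaussian with mean $m$ and variance $s^2$. The tilt in~\eqref{eq:def} moves its mean to $m-\kappa s^2/2$. So~\eqref{eq:def} holds for all bounded $g\in\cG$ exactly when $\kappa\le2m/s^2$, which is the slope of~\cite{bahi}. Part (c) turns confidence into accuracy: if $H_o\in\cS_\kappa$, then $\Adv\ge\frac\kappa2\E|X_o|$ and $m_o\ge\frac\kappa2q_o$.
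\end{remark}

\begin{lemma}[Crossing an edge]\label{lem:edge}
Let $\kappa>0$, $t\in(0,1)$ and $J=\artanh t$. Let $H\in\cS_\kappa$, and let $\eta$ be an independent sign with mean $\theta>0$. Then $\eta f_t(H)\in\cS_\kappa$ under either of the following conditions:
\[
\text{\emph{(i)}}\ \ t+\kappa J\le\theta;\qquad\qquad
\text{\emph{(ii)}}\ \ |H|\le B\ \text{ and }\ (1+\kappa B)\,\E f_t(|H|)\le\theta\,\E|H| .
\]
The message $\eta J$ sent by a leaf belongs to $\cS_\kappa$ if $\kappa J\le\theta$.
\end{lemma}

\begin{remark}
Condition (i) says that the decoder underrates the edge. Condition (ii) can hold even when it overrates the edge, because $f_t$ shrinks large messages by more than the factor $t$. This saturation removes some over-confidence at every level, so errors need not accumulate.
\end{remark}

\subsection{Robustness up to the Kesten--Stigum bound}

\begin{theorem}[The whole KS regime]\label{thm:ks}
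Let $\eps\in(0,1)$ and $t_*<1$. Suppose that $T$ is binary and that every edge satisfies
\[
2\theta_v^2\ge1+\eps,\qquad 2t_v^2\ge1+\eps,\qquad t_v\le t_*,\qquad \ell_v\le\Big(1+\frac{\eps}{400}\Big)\hat\ell_v .
\]
Then $H_o\in\cS_\kappa$ with $\kappa=\eps(1-t_*^2)/(800\artanh t_*)$, and both $\Adv$ and $m_o$ are at least $\kappa\eps/128$.
\end{theorem}

\begin{remark}[Reading the theorem]
The last hypothesis is one-sided. Lengths may be overestimated by any factor, provided the assumed model stays in the KS regime. For each $\theta\in(\theta_c,1)$, the theorem gives the safe interval $[\theta,\theta^{1/(1+\eps/400)}]$ with $\eps=2\theta^2-1$. The constant $400$ is not optimized. The next theorem shows that the order $\eps$ is the right one.
\end{remark}

\subsection{The sharp tolerance}
Fix $0<\lambda_-\le\lambda_+$. For small $\eps>0$, define $\theta>0$ by $2\theta^2=1+\eps$. Call a binary tree with its parameters \emph{admissible} if every edge satisfies
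\begin{equation}\label{eq:adm}
\theta_v\ge\theta,\qquad 2\theta t_v=1+\lambda_v\eps\quad\text{with }\lambda_v\in[\lambda_-,\lambda_+].
\end{equation}
The value $\lambda_v=1$ corresponds to $t_v=\theta$.

\begin{theorem}[Sharp tolerance]\label{thm:sharp}
The following hold for every $\eps>0$ that is sufficiently small in terms of $\lambda_-$ and $\lambda_+$.
\begin{enumerate}
\item[\emph{(a)}] If $\sqrt{\lambda_+}-\sqrt{\lambda_-}<2$, then $\Adv$ and $m_o$ are bounded away from zero over all admissible trees.
\item[\emph{(b)}] If $\sqrt{\lambda_+}-\sqrt{\lambda_-}>2$, there is a sequence of admissible complete binary trees, with $\theta_v=\theta$ and $\lambda_v\in\{\lambda_-,\lambda_+\}$, along which $\Adv\to0$ and $m_o\to0$, while $q_o$ stays bounded away from zero.
\end{enumerate}
\end{theorem}

\begin{corollary}[The constant $17$]\label{cor:17}
Fix $R\ge1$. For all sufficiently small $\gamma>0$, the interval $[\theta_c+\gamma,\theta_c+R\gamma]$ is safe if $R<17$ and is not safe if $R>17$. In particular, $[1-\delta,1-\delta/2]$ is not safe when $1-\delta$ is sufficiently close to $\theta_c$.
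\end{corollary}

\begin{remark}[Where the failure comes from]
By part (a) with $\lambda_-=\lambda_+$, either of the two assumed values in part (b) is harmless when it is used on every edge. The decoder fails only when they are combined. The proof follows the ratio $m/(q+\text{const}\cdot\eps)$, a shifted form of the slope $m/q$. In case (a), one choice of the shift keeps this ratio bounded below. In case (b), two families of subtrees with different confidence are repeatedly grafted into each other, and the ratio decays geometrically.
\end{remark}

\subsection{Extensions}
Let $A_v=\prod\theta_ut_u$, where the product is over the edges on the path from $o$ to $v$. Let $\mathcal R$ be the effective resistance between the root and the set of leaves when edge $v$ has resistance $1/A_v$.

\begin{theorem}[General trees]\label{thm:gen}
Let $T$ be any finite rooted tree, and suppose $t_v\le\theta_v-\gamma$ on every edge, where $\gamma>0$. There is $c>0$, depending only on $\gamma$, such that
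\[
\frac{c}{1+\mathcal R}\le m_o\le\frac1\gamma\min_\Pi\sum_{v\in\Pi}A_v,\qquad \Adv\ge c\,m_o .
\]
The minimum is over the sets of edges that separate the root from the leaves.
\end{theorem}

For an infinite, locally finite tree, the branching number $\br(T)$ is the infimum of those $\beta>0$ with $\inf_\Pi\sum_{v\in\Pi}\beta^{-|v|}=0$. Here $|v|$ is the depth of $v$, and $\Pi$ ranges over the finite sets of edges that separate $o$ from infinity.

\begin{corollary}[Threshold for an under-confident decoder]\label{cor:br}
Let $T$ be infinite, locally finite and without leaves. Let $\theta_v=\theta$ and $t_v=t<\theta$ on all edges, and observe the spins at depth $n$. If $\br(T)\theta t>1$, then $m_o$ and $\Adv$ are bounded away from zero in $n$. If $\br(T)\theta t<1$, then $m_o\to0$.
\end{corollary}

\begin{remark}
At $\theta=1$ this is the threshold of~\cite{ly89}, and as $t\uparrow\theta$ it becomes the threshold of~\cite{ekps}. The corollary covers the region between them.
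\end{remark}

For the particular intervals of~\cite{clrs}, a direct exponential-moment bound extends the safe range from $\delta\le1/1190$ to $\delta\le1/36$.

\begin{proposition}[Short branches]\label{prop:short}
Let $T$ be binary and let $\alpha=\max_v(1-\theta_vt_v)/\sqrt{1-t_v^2}$. If $\alpha\le1/4$, then $\Pr(X_o\le0)\le4\alpha^2$. In particular, if all $\theta_v,t_v\in[1-\delta,1-\delta/2]$ and $\delta\le1/36$, the error probability is at most $9\delta$.
\end{proposition}

\section{Discussion, limitations, and open problems}\label{sec:disc}

\subsection{Which way to round}
Suppose each branch length is known to lie in an interval inside the KS regime, and the upper endpoints are bounded away from zero. By Theorem~\ref{thm:ks}, using the upper endpoint on every edge preserves an advantage over guessing, however wide the intervals are. By Corollary~\ref{cor:17}, using arbitrary points of the same intervals may not.

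\subsection{Scope of the results}
The model has two symmetric states. As in~\cite{clrs}, the assumed parameters do not depend on the spins being decoded. Theorem~\ref{thm:sharp} is sharp as $\eps\to0$ and does not decide the case $\sqrt{\lambda_+}-\sqrt{\lambda_-}=2$. Proposition~\ref{prop:short} bounds the error probability only, and does not extend the finer tail estimates of~\cite{clrs}.

\subsection{What remains open}
I do not determine the widest safe interval at a fixed distance from $\theta_c$. For the intervals $[1-\delta,1-\delta/2]$, the supremum of the safe values of $\delta$ is at least $1/36$ and is strictly less than $1-\theta_c$. Also, the negative half of Corollary~\ref{cor:br} concerns the magnetization. Its sign may stay informative while its size tends to zero. For the same reason, the case $\lambda_-\le0$ of Theorem~\ref{thm:sharp} needs a different argument.

\section{Conclusion}\label{sec:concl}
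Maximum-likelihood root reconstruction tolerates errors in the branch lengths throughout the Kesten--Stigum regime. The worst-case tolerance shrinks linearly at the bound, with the sharp constant given by Corollary~\ref{cor:17}. Both facts come from comparing the accuracy of the decoder with its own confidence, level by level.

\appendix
\section{Proofs}\label{app}

\subsection{Notation and elementary facts}
The function $f_t$ is odd and increasing, and $f_t'(h)=t(1-x^2)/(1-t^2x^2)$ with $x=\tanh h$. So on $[0,\infty)$ it is concave and bounded by $\min(th,\artanh t)$.

I use the following consequence of~\eqref{eq:def} under the name \emph{comparison}. Let $W\in\cS_0$, and let $G-g$ be odd and nondecreasing on a symmetric interval containing the range of $W$. Then $\E g(W)\le\E G(W)$.

Write $Y_w=\tanh U_w=\eta_wt_wX_w$. Let $n_w=\E X_w^3$ and $\mu_w=\E X_w^4$. Primes denote the moments of $Y_w$:
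\[
m_w'=\theta_wt_wm_w,\qquad q_w'=t_w^2q_w,\qquad n_w'=\theta_wt_w^3n_w,\qquad \mu_w'=t_w^4\mu_w .
\]
In a binary tree I call the children of $v$ simply $1$ and $2$, and $j$ denotes the child other than $i$. Then $X_v=Y_1\oplus Y_2$, where
\begin{equation}\label{eq:oplus}
x\oplus y=\frac{x+y}{1+xy}=\frac{x(1-y^2)}{1-x^2y^2}+\frac{y(1-x^2)}{1-x^2y^2},\qquad
(x\oplus y)^2=1-\frac{\Gamma}{(1+xy)^2},
\end{equation}
and $\Gamma=(1-x^2)(1-y^2)$.

\subsection{Proof of Lemma~\ref{lem:slope} (slope calculus)}
(a) Since $hg(h)\ge0$, we have $e^{-\kappa'h}g(h)\ge e^{-\kappa h}g(h)$ for every $h$.

(b) Put $g_y(x)=\frac12(g(x+y)+g(x-y))$. Then $g_y\in\cG$ for every $y$, and $g(x+y)=g_y(x)+g_x(y)$. Let $H_1,H_2\in\cS_\kappa$ be independent. Conditioning on $H_2$ gives $\E[e^{-\kappa H_2}e^{-\kappa H_1}g_{H_2}(H_1)]\ge0$. The other term is symmetric.

(c) By~\eqref{eq:def},
\[
\E g(H)\ge\E\big[g(H)(1-e^{-\kappa H})\big]\ge\E\big[g(|H|)(1-e^{-\kappa|H|})\big].
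\]
For $h\ge0$, concavity in $\kappa$ gives $1-e^{-\kappa h}\ge\frac\kappa2(1-e^{-2h})\ge\frac\kappa2\tanh h$.

(d) The class $\cS_0$ contains the constant $1$. It is preserved by odd nondecreasing maps, by multiplication by an independent sign of nonnegative mean, and by independent sums. Induct from the leaves. \qed

\subsection{Proof of Lemma~\ref{lem:edge} (crossing an edge)}
Let $f=f_t$, $U=\eta f(H)$ and $g\in\cG$. The function $G(h)=g(f(h))\cosh(\kappa f(h))$ belongs to $\cG$. Average over $\eta$, and then subtract $\theta\,\E[e^{-\kappa H}G(H)]\ge0$:
\begin{align*}
\E[e^{-\kappa U}g(U)]&=\E\big[G(H)\big(\theta-\tanh(\kappa f(H))\big)\big]\\
&\ge\E\big[G(H)\big(\theta(1-e^{-\kappa H})-\tanh(\kappa f(H))\big)\big]\\
&\ge\kappa\,\E\Big[G(|H|)\Big(\frac{\theta|H|}{1+\kappa|H|}-f(|H|)\Big)\Big].
\end{align*}
The last step uses $e^u-1\ge1-e^{-u}\ge u/(1+u)$ and $\tanh u\le u$ for $u\ge0$.

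Under (i) the integrand is nonnegative, because $f(h)(1+\kappa h)\le th+\kappa Jh\le\theta h$ for $h\ge0$.

Under (ii), the bracket is at least $\phi(|H|)$, where $\phi(h)=\theta h/(1+\kappa B)-f(h)$. This function is convex on $[0,B]$ and vanishes at $0$. So there is $h_0\in[0,B]$ with $\phi\le0$ on $[0,h_0]$ and $\phi\ge0$ on $(h_0,B]$. Hence $\E[G(|H|)\phi(|H|)]\ge G(h_0)\,\E\phi(|H|)\ge0$.

For a leaf, $\E[e^{-\kappa\eta J}g(\eta J)]=g(J)\cosh(\kappa J)(\theta-\tanh\kappa J)\ge0$. \qed

\subsection{Proof of Theorem~\ref{thm:ks} (the whole KS regime)}
Apply comparison to each of the two terms of $x\oplus y$ in~\eqref{eq:oplus}, conditioning on the other variable. At every binary vertex this gives
\begin{equation}\label{eq:m}
m_v\ge m_1'(1-q_2')+m_2'(1-q_1').
\end{equation}
The first step is to show that the decoder stays confident.

\begin{lemma}\label{lem:q}
Let $T$ be binary and $\eps\in(0,1)$. If $2\theta_vt_v\ge1+\eps$ and $2t_v^2\ge1+\eps$ on every edge, then $q_v\ge\eps/64$ for every $v$.
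\end{lemma}

\begin{proof}
I first record two inequalities. With $u=xy$, we have $(1+u)^{-2}=1-2u+u^2(3+2u)/(1+u)^2$. Since $\Gamma\le(1-|u|)^2$, we also have $\Gamma(3+2u)/(1+u)^2\le3$. So~\eqref{eq:oplus} gives $(x\oplus y)^2\ge x^2+y^2-4x^2y^2+2xy\Gamma$, and therefore
\begin{equation}\label{eq:q1}
q_v\ge\psi(q_1',q_2')+2\alpha_1\alpha_2,\qquad \psi(a,b)=a+b-4ab,\qquad \alpha_i=m_i'-n_i'\in[m_i'-q_i',\,m_i'].
\end{equation}
Next, $|X_v|\ge|Y_i|$ whenever $Y_1Y_2\ge0$. Since $Y_1,Y_2\in\cS_0$ are independent,
\begin{equation}\label{eq:q2}
q_v\ge\tfrac12\E\big[Y_i^2(1+\sgn Y_1\sgn Y_2)\big]\ge q_i'/2 .
\end{equation}
I also use the following fact:
\begin{equation}\label{eq:psi}
0<s\le\eps/8,\quad a,b\ge(1+\eps)s/2,\quad \min(a,b)\le1/4\quad\Longrightarrow\quad\psi(a,b)\ge s .
\end{equation}
To see it, write $\psi=\frac14-\frac14(1-4a)(1-4b)$. If one argument exceeds $1/4$, then $\psi\ge1/4$. Otherwise monotonicity gives $\psi\ge(1+\eps)s-(1+\eps)^2s^2\ge s$.

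Now I prove by induction that $m_v+q_v\ge\eps/8$ and $q_v\ge\eps/64$. Both hold at the leaves. Put $S_i=m_i'+q_i'$. By the induction hypothesis, $S_i\ge(1+\eps)\eps/16$ and $q_i'\ge(1+\eps)\eps/128$.

Since $\alpha_1\alpha_2\ge-(m_1'q_2'+m_2'q_1')$, adding~\eqref{eq:m} and~\eqref{eq:q1} gives $m_v+q_v\ge\psi(S_1,S_2)$. By~\eqref{eq:psi}, this proves the first bound unless $S_1,S_2>1/4$. In that case assume $q_1'\ge q_2'$. If $q_1'\ge1/4$, then $q_v\ge1/8$ by~\eqref{eq:q2}. If not, \eqref{eq:m} and~\eqref{eq:q2} give $m_v+q_v\ge\frac34m_1'+\frac12q_1'\ge1/8$.

If some $q_i'\ge\eps/32$, the second bound follows from~\eqref{eq:q2}. Otherwise $S_i\ge\eps/16$ forces $m_i'>q_i'$, so $\alpha_1,\alpha_2>0$. Then~\eqref{eq:q1} and~\eqref{eq:psi} with $s=\eps/64$ give the second bound.
\end{proof}

To prove the theorem, I show by induction that every $U_v$ belongs to $\cS_\kappa$. This holds at a leaf, because $\kappa\artanh t_v\le1/800\le\theta_v$. At any other vertex, $H=H_v\in\cS_\kappa$ by Lemma~\ref{lem:slope}(b), and $|H|\le B:=2\artanh t_*$. For $v\ne o$ write $t=t_v$, $X=X_v$ and $z=\eps(1-t^2)/400$, so that $\kappa B\le z$.

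The power series of $\artanh$ gives $f_t(|H|)\le t^3|H|+t(1-t^2)|X|$ and $|H|\ge|X|+|X|^3/3$. Also $\E|X|^3\ge q_v\E|X|$. By Lemma~\ref{lem:q},
\[
\E|X|\le\frac{\E|H|}{1+\eps/192}\le\Big(1-\frac\eps{200}\Big)\E|H|,\qquad\text{so}\qquad \E f_t(|H|)\le t(1-2z)\,\E|H| .
\]
Since $t^2\ge1/2$, we have $\hat\ell_v\le1-t^2$. Hence
\[
\theta_v\ge te^{-\eps\hat\ell_v/400}\ge t(1-z)\ge(1+\kappa B)\,t(1-2z).
\]
Condition (ii) of Lemma~\ref{lem:edge} holds, which completes the induction. Thus $H_o\in\cS_\kappa$. By Lemma~\ref{lem:slope}(c), both $\Adv$ and $m_o$ are at least $\frac\kappa2q_o\ge\kappa\eps/128$. \qed

\subsection{The recursion near the bound}
In this subsection and the next two, trees are admissible and $\eps$ is small. In particular $0.6\le t_v\le3/4$. Implied constants depend only on $\lambda_\pm$. Put $Q_v=q_v/\eps$ and $M_v=m_v/\eps$. By~\eqref{eq:m},
\begin{equation}\label{eq:fifth}
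m_v\ge m_i/5\qquad\text{for each child $i$ of $v$,}
\end{equation}
and so every $m_v$ is positive.

\begin{lemma}\label{lem:exp}
Let $K=2\lceil\eps^{-2}\rceil$. Suppose that $m_w^2\le4\eps(q_w+\eps)$ for $w=v$ and for all descendants $w$ of $v$ within distance $K$. Then $Q$ and $M$ are $O(1)$ at $v$ and at its children, and
\begin{align}
m_v&=\sum_i\frac{\theta_i}{\theta}\,\omega_im_i,\qquad \omega_i=\tfrac12\big(1+\eps(\lambda_i-Q_j/2)\big)+O(\eps^2),\label{eq:M}\\
Q_v&=\frac{Q_1+Q_2}2+\eps\Big(\sum_i\frac{(2\lambda_i-1)Q_i}2-Q_1Q_2\Big)+\frac{2m_1'm_2'}\eps+O(\eps^2).\label{eq:Q}
\end{align}
\end{lemma}

\begin{proof}
A leaf violates the hypothesis, so none of these vertices is a leaf. We have $|Y_i|\le3/4$. For odd $a$, comparison gives $0\le\E Y_i^a\le a(3/4)^{a-1}m_i'$, and also $\E Y_i^a\le a(3/4)^{a-3}n_i'$ when $a\ge3$. For even $a\ge2$ we have $\E Y_i^a\le(3/4)^{a-2}q_i'$, and also $\E Y_i^a\le(3/4)^{a-4}\mu_i'$ when $a\ge4$.

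Expand $(x\oplus y)^k=(x+y)^k(1+xy)^{-k}$ for $k\le4$. The coefficients grow polynomially, every monomial has total degree congruent to $k$ modulo $2$, and the only monomials in a single variable are $x^k$ and $y^k$. By independence, at any vertex $u$ with children $1,2$,
\begin{align}
m_u&=\sum_i\big[m_i'(1-q_j')+O(n_i'q_j')\big],\label{eq:e1}\\
q_u&=q_1'+q_2'-4q_1'q_2'+2m_1'm_2'+\sum_iO(n_i'm_j'+\mu_i'q_j'),\label{eq:e2}\\
n_u&=\sum_i\big[n_i'+O(m_i'q_j')\big],\qquad \mu_u=\mu_1'+\mu_2'+O(q_1'q_2'+m_1'm_2').\label{eq:e3}
\end{align}
The part of $(x\oplus y)^2$ that is even in each variable equals $1-\Gamma(1+x^2y^2)/(1-x^2y^2)^2\le1-\Gamma$. The remaining part is odd in each variable. Hence also
\[
q_u\le q_1'+q_2'-q_1'q_2'+O(m_1'm_2').
\]

Now move up from the level at distance $K$ below $v$, using $2t_u^2=1+(2\lambda_u-1)\eps+O(\eps^2)$. Suppose $q\le x\le1$ on one level. By the last inequality and the hypothesis, on the level above it
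\[
q\le F(x):=x-x^2/5+C_1\eps(x+\eps).
\]
The map $F$ is increasing on $[0,1]$, and $F(x)\le x-\eps^2$ for $x\ge C_2\eps$. So after $\lceil\eps^{-2}\rceil$ levels we have $q\le C_2\eps$, and this bound persists up to $v$. On those levels the hypothesis gives $m=O(\eps)$.

From there on, by~\eqref{eq:e3} and~\eqref{eq:m}, passing to the next level changes the maxima of $\mu$ and $n/m$ to at most
\[
0.6\max\mu+O(\eps^2)\qquad\text{and}\qquad0.6\max(n/m)+O(\eps).
\]
Initially $\mu\le1$, and $n/m\le3$ by comparison. After $O(\log(1/\eps))$ further levels, $\mu=O(\eps^2)$ and $n=O(\eps m)$. These bounds therefore hold at the children of $v$. Substituting them in~\eqref{eq:e1} and~\eqref{eq:e2} gives~\eqref{eq:M} and~\eqref{eq:Q}.
\end{proof}

Define
\[
b=\tfrac12\big(\sqrt{\lambda_-}+\sqrt{\lambda_+}\big),\qquad \Phi(Q)=Q+2b^2+\eps Q^2 .
\]
Under the hypothesis of Lemma~\ref{lem:exp}, substitution of~\eqref{eq:M} and~\eqref{eq:Q} gives
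\begin{equation}\label{eq:lyap}
\sum_i\omega_i\Phi(Q_i)-\Phi(Q_v)=\frac\eps2\sum_iP_{\lambda_i}(Q_i)-\frac{2m_1'm_2'}\eps+O(\eps^2),
\end{equation}
where
\begin{equation}\label{eq:P}
P_\lambda(Q)=\tfrac12Q^2+(1-\lambda-b^2)Q+2b^2\lambda=\tfrac12\big(Q-2b\sqrt\lambda\big)^2+Q\big(1-(\sqrt\lambda-b)^2\big).
\end{equation}
The term $\eps Q^2$ in $\Phi$ is there to cancel the product $Q_1Q_2$. Indeed, the quadratic terms of order $\eps$ on the left of~\eqref{eq:lyap} add up to
\[
\tfrac12(Q_1^2+Q_2^2)-\tfrac12Q_1Q_2+Q_1Q_2-\tfrac14(Q_1+Q_2)^2=\tfrac14(Q_1^2+Q_2^2).
\]

\subsection{Proof of Theorem~\ref{thm:sharp}(a)}
Here $|\sqrt\lambda-b|<1$ on $[\lambda_-,\lambda_+]$. By~\eqref{eq:P}, $P_\lambda(Q)$ is bounded below by a positive constant for all such $\lambda$ and all $Q\ge0$. I claim that
\[
m_v\ge c_\eps\Phi(Q_v)\quad\text{for every }v,\qquad\text{where }c_\eps=\eps^25^{-K}/\Phi(1/\eps).
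\]
Suppose first that $v$, or a descendant within distance $K$, has $m>\eps^2$. This includes the case where $v$ is a leaf. Then the claim follows from~\eqref{eq:fifth} and $Q_v\le1/\eps$. Otherwise Lemma~\ref{lem:exp} applies and $m_1'm_2'/\eps\le\eps^3$, so the right side of~\eqref{eq:lyap} is positive. By induction,
\[
m_v\ge\sum_i\omega_im_i\ge c_\eps\sum_i\omega_i\Phi(Q_i)\ge c_\eps\Phi(Q_v).
\]
Thus $m_v\ge2b^2c_\eps$ at every vertex. The next lemma passes from the magnetization to its sign and finishes the proof.

\begin{lemma}\label{lem:sign}
For every $c\in(0,1]$ there is $c'>0$ with the following property. If $T$ is binary, $\theta_v\ge1/2$ and $t_v\in[0.6,0.8]$ on all edges, and $m_v\ge c$ at all vertices, then $\Adv\ge c'$.
\end{lemma}

\begin{proof}
I construct random intervals $I_v=[H_v^-,H_v^+]$ such that $H_v^+$ has the law of $H_v$, and $-I_v$ has the law of $I_v$. At a leaf take $[-\infty,\infty]$. Declare each edge $w$ open with probability $\theta_w$, independently. An open edge transmits the interval $f_{t_w}(I_w)$. A closed edge transmits the single point $\pm f_{t_w}(H_w^+)$, with an independent fair sign. Let $I_v$ be the sum of the two transmitted intervals. Both properties are preserved, and so
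\[
\Adv=\tfrac12\E[\sgn H_o^+-\sgn H_o^-]\ge\Pr(H_o^-<0<H_o^+).
\]
Call an interval \emph{$(z,r)$-good} if it contains an interval of radius $r$ whose centre lies in $[-z,z]$. The interval at a leaf is always good. At any other vertex $I_v\subset[-3,3]$, and its expected radius is $\E H_v\ge m_v\ge c$. So it is $(3,c/2)$-good with probability at least $c/6$.

Let $\varphi(h)=\min_{t\in[0.6,0.8]}f_t'(h)$. This function is positive, continuous and decreasing on $[0,\infty)$, and $\varphi(0)=0.6$. Consider an interval of radius $r$ with centre $y\in[0,z]$. Its image under $f_t$ has centre $\frac12(f_t(r+y)-f_t(r-y))\in[0,0.8z]$ and radius at least $r\varphi(z+r)$.

Suppose each child of $v$ is $(z,r)$-good with probability at least $p$. By symmetry, with probability at least $p/2$ the first child is good with a nonnegative centre. Independently, with probability at least $p/2$ the second is good with a nonpositive centre. Both edges are open with probability at least $1/4$. Hence $I_v$ is $(0.8z,\,2r\varphi(z+r))$-good with probability at least $p^2/16$.

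Fix $r_*>0$ with $2\varphi(2r_*)\ge1$, and set
\[
z_k=3(0.8)^k,\quad r_0=\min(c/2,r_*),\quad r_{k+1}=r_k\min\{1,2\varphi(z_k+r_k)\},\quad p_0=c/6,\quad p_{k+1}=p_k^2/16 .
\]
By induction on $k$, every $I_v$ is $(z_k,r_k)$-good with probability at least $p_k$. The sequence $r_k$ is positive, and it is constant once $z_k\le r_*$. So $z_k<r_k$ for some $k$ depending only on $c$. For this $k$ a good interval has $0$ in its interior, and $\Adv\ge p_k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}(b)}
All trees in this proof are complete, with $\theta_v=\theta$. I write $Q(T)$ and $m(T)$ for the values at the root of $T$. Put
\[
\Delta=\tfrac12\big(\sqrt{\lambda_+}-\sqrt{\lambda_-}\big)>1,\qquad Q_\pm=2b\sqrt{\lambda_\pm}.
\]
Then $\lambda_+>4$, $Q_+>4$, and
\begin{equation}\label{eq:targets}
2\lambda_-<Q_-<Q_+<2\lambda_+-1,\qquad P_{\lambda_\pm}(Q_\pm)=Q_\pm(1-\Delta^2)<0 .
\end{equation}
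The plan is to hold two families of trees near $Q_-$ and $Q_+$, where~\eqref{eq:lyap} forces $m$ to decay.

\emph{Step 1: the expansion holds at all large heights.}
Let $\beta_n$ be the value of $q_o=m_o$ on the tree of height $n$ with the correct parameters $t_v=\theta$. It is the second moment of the true posterior mean, so it is nonincreasing in $n$. By Cauchy--Schwarz, for any assumed parameters,
\begin{equation}\label{eq:cs}
m_v^2\le\beta_nq_v\qquad\text{when $v$ has height }n .
\end{equation}
With correct parameters $t_iZ_i$ is a posterior mean of $\sigma_v$, so $\E[Y_i\,\phi(Y_i^2)]=\E[Y_i^2\phi(Y_i^2)]$ for every $\phi$. Applying this to~\eqref{eq:oplus} gives
\[
\beta_{n+1}=1-\E\frac{(1-Y_1^2)(1-Y_2^2)}{1-Y_1^2Y_2^2}\le1-(1-\theta^2\beta_n)^2 .
\]
Hence $\lim\beta_n\le\eps/\theta^4<4\eps$. By~\eqref{eq:cs}, Lemma~\ref{lem:exp} applies at every vertex of sufficiently large height. It also applies to the correctly specified tree, by using the lemma with $\lambda_-=\lambda_+=1$. In that tree $M=Q$, so~\eqref{eq:Q} shows that $x=\lim\beta_n/\eps$ satisfies $x-x^2/2=O(\eps)$. Thus $x\le2+O(\eps)$. In conclusion, above some height $n_0(\eps)$, every vertex of every admissible tree considered here satisfies \eqref{eq:M}, \eqref{eq:Q} and $M^2\le(2+O(\eps))Q$.

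\emph{Step 2: two starting trees.}
A \emph{pure step} joins two copies of one tree to a new root by two edges with the same $\lambda$. By~\eqref{eq:Q}, it changes $Q$ by $\eps[(2\lambda-1)Q-Q^2+M^2/2]+O(\eps^2)$. By Step~1 this lies between
\[
\eps Q(2\lambda-1-Q)-O(\eps^2)\qquad\text{and}\qquad\eps Q(2\lambda-Q)+O(\eps^2).
\]
So by~\eqref{eq:targets} there are constants $c,\nu>0$ with the following two properties. A pure step with $\lambda_-$ lowers $Q$ by at least $c\eps$ if $Q\ge Q_--\nu$. A pure step with $\lambda_+$ raises $Q$ by at least $c\eps$ if $1/64\le Q\le Q_++\nu$.

The tree with $\lambda_+$ on all edges has $t_v\ge\theta$, so $Q\ge1/64$ by Lemma~\ref{lem:q}. Every step changes $Q$ by $O(\eps)$. Therefore, at a large enough common height, the trees $T_-$ and $T_+$ with all edges $\lambda_-$ and all edges $\lambda_+$, respectively, satisfy $Q(T_-)\le Q_-$ and $Q(T_+)\ge Q_+$.

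\emph{Step 3: grafting.}
Let $L=\lceil\eps^{-1/2}\rceil$ and $s=L\eps$. One \emph{round} replaces $(T_-,T_+)$ by a new pair $(T_-',T_+')$. To build $T_-'$, take a complete binary block of depth $L$ with $\lambda_-$ on all its edges. Identify a fraction $\pi$ of its bottom vertices with roots of copies of $T_+$, and the others with roots of copies of $T_-$. Build $T_+'$ in the same way with the signs exchanged and with its own fraction.

For a vertex $u$ in the block of $T_-'$, let $\pi_u$ be the fraction of copies of $T_+$ among the trees attached at or below $u$. By~\eqref{eq:Q}, each $Q_u$ is the average of the values at its children up to $O(\eps)$. So there is a constant $C_0>0$, independent of $\pi$, with
\begin{equation}\label{eq:mix}
\big|Q_u-(1-\pi_u)Q(T_-)-\pi_uQ(T_+)\big|\le C_0s .
\end{equation}
Put $D=4C_0/(Q_+-Q_-)$, and fix a multiple $\pi_*$ of $2^{-L}$ in $[Ds,2Ds]$. For $T_-'$ use $\pi=\pi_*$ if $Q(T_-)<Q_-$, and $\pi=0$ otherwise. For $T_+'$ use $\pi_*$ if $Q(T_+)>Q_+$, and $0$ otherwise.

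Suppose that $Q(T_-)\le Q_-+O(s)$ and $Q(T_+)\ge Q_+-O(s)$, as is true initially. Then $Q(T_+)-Q(T_-)\ge(Q_+-Q_-)/2$. By~\eqref{eq:mix}, the choice $\pi_*$ raises $Q(T_-)$ by at least $C_0s$ and at most $O(s)$. The choice $0$ consists of $L$ pure steps, and lowers it by between $cs$ and $C_0s$. The symmetric statements hold for $T_+$. So each round moves $Q(T_\pm)$ in the direction of $Q_\pm$, by an amount between two fixed positive multiples of $s$. The supposition therefore persists. After finitely many rounds, and in all later rounds,
\begin{equation}\label{eq:held}
|Q(T_\pm)-Q_\pm|=O(s).
\end{equation}

\emph{Step 4: the correlation decays.}
Consider a round in which~\eqref{eq:held} holds, and put $\rho=\max_\pm m(T_\pm)/\Phi(Q(T_\pm))$. For $u$ in the block of $T_-'$, let $W_u$ be the product of the weights $\omega$ from~\eqref{eq:M} along the path from the root to $u$. Then $W_u=2^{-|u|}(1+O(s))$, and
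\[
m(T_-')=\sum_{|u|=L}W_um_u\le\rho\sum_{|u|=L}W_u\Phi(Q_u).
\]
Multiply~\eqref{eq:lyap} by $W_v$, drop the nonpositive term $-2m_1'm_2'/\eps$, and sum over $|v|<L$. The left side telescopes, which gives
\[
\sum_{|u|=L}W_u\Phi(Q_u)-\Phi(Q(T_-'))\le\eps\sum_{k=1}^L\Big(2^{-k}\sum_{|u|=k}P_{\lambda_-}(Q_u)+O(s)\Big).
\]
On each level the average of $\pi_u$ is $\pi=O(s)$. By~\eqref{eq:mix} and~\eqref{eq:held}, the average of $|Q_u-Q_-|$ is then $O(s)$. So the right side equals $s(P_{\lambda_-}(Q_-)+O(s))$, which is at most $-c_1s$ by~\eqref{eq:targets}, for a constant $c_1>0$. The same argument applies to $T_+'$. The values of $\Phi$ involved are bounded, so each round multiplies $\rho$ by at most $1-c_2s$, with $c_2>0$. Hence $m(T_-)\to0$ as the rounds continue with $\eps$ fixed.

By~\eqref{eq:mix} and~\eqref{eq:held}, every vertex added in these rounds has $q\ge q_*:=\eps Q_-/2$. In particular, $q_o$ stays bounded away from zero.

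\emph{Step 5: the sign becomes uninformative.}
By comparison, the function $x\mapsto\max(-1,\min(1,x/\zeta))$ has expectation at most $m_o/\zeta$ at $X_o$. So for every $\zeta>0$,
\begin{equation}\label{eq:adv}
0\le\Adv\le m_o/\zeta+\Pr(|X_o|<\zeta).
\end{equation}
I bound the last term by Erd\H{o}s's antichain argument~\cite{erd}. Fix $k$, and let $\xi=\sqrt{q_*/2}$. After enough rounds, every vertex $w$ at depth $k$ has $q_w\ge q_*$, and hence $\Pr(|X_w|\ge\xi)\ge\xi^2$. Realize $\eta_w$ as a fair sign with probability $1-\theta\ge1/4$, and as $+1$ otherwise. Call $w$ \emph{free} if the fair sign is used and $|X_w|\ge\xi$. The number $N$ of free vertices stochastically dominates a $\mathrm{Binomial}(2^k,\xi^2/4)$ variable.

Condition on all the underlying randomness except the fair signs at the free vertices. At those vertices $Z_w=\pm|X_w|$, with independent uniform signs. As a function of the magnetizations at depth $k$, $Z_o$ has all partial derivatives at least $20^{-k}$. This holds because each level contributes a factor $t(1-y^2)/(1+xy)^2\ge1/20$, where $|x|,|y|\le3/4$. So changing one free $Z_w$ from negative to positive raises $Z_o$ by at least $2\zeta_k$, where $\zeta_k=20^{-k}\xi$. The sign patterns with $|Z_o|<\zeta_k$ therefore form an antichain. By Sperner's theorem there are at most $\binom N{\lfloor N/2\rfloor}\le2^N(N+1)^{-1/2}$ of them.

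Use~\eqref{eq:adv} with $\zeta=\zeta_k$, and let the number of rounds tend to infinity. This gives
\[
\limsup\Adv\le\E\big[(1+\mathrm{Binomial}(2^k,\xi^2/4))^{-1/2}\big].
\]
The right side tends to zero as $k\to\infty$. \qed

\subsection{Proof of Corollary~\ref{cor:17}}
Take $\theta=\theta_c+\gamma$, so that $\eps=2\sqrt2\gamma+2\gamma^2$. In~\eqref{eq:adm}, the endpoint $t=\theta$ has $\lambda=1$. The endpoint $t=\theta_c+R\gamma$ has $\lambda=1+2\theta(R-1)\gamma/\eps$, which tends to $(R+1)/2$ as $\gamma\to0$. With $\lambda_-=1$, the critical value of $\lambda_+$ in Theorem~\ref{thm:sharp} is $9$. If $R<17$, apply part (a) with $(R+1)/2<\lambda_+<9$. If $R>17$, apply part (b) with $9<\lambda_+<(R+1)/2$. Finally, if $1-\delta=\theta_c+\gamma$ and $\gamma$ is small, then $[1-\delta,1-\delta/2]$ contains the interval with $R=18$. \qed

\subsection{Proof of Theorem~\ref{thm:gen} and Corollary~\ref{cor:br}}
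Constants here depend only on $\gamma$. We have $t_v\le1-\gamma$. Put $J_*=\artanh(1-\gamma)$, $\kappa=\min(1,\gamma/J_*)$ and $a_v=\theta_vt_v$. By Lemma~\ref{lem:edge}(i) and Lemma~\ref{lem:slope}(b), every $U_v$ and every finite $H_v$ belongs to $\cS_\kappa$. Lemma~\ref{lem:slope}(c) gives $\Adv\ge\frac\kappa2m_o$.

\emph{Upper bound.} By comparison, $m_o\le\E H_o$, and $\E U_v\le a_v\E H_v$ when $v$ is not a leaf. For every edge we also have $\E U_v\le\theta_v\artanh t_v\le a_v/\gamma$. Expand $\E H_o$ by~\eqref{eq:rec}, using the first bound on $\E U_v$ above a cutset and the second on it.

\emph{Lower bound.} Let $v$ have children $1,\dots,d$, and put $S=\sum_ia_im_i=\sum_i\E Y_i$. By comparison, $\E Y_i\le\E U_i\le\E Y_i/\gamma$. Since $|U_i|\le J_*$, Lemma~\ref{lem:slope}(c) with $g(h)=h$ gives $\E U_i^2\le C\,\E U_i$. By independence, for all coefficients $e_i\in\{-1,0,1\}$,
\begin{equation}\label{eq:second}
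\E\Big(\sum_ie_iU_i\Big)^2\le C(S+S^2).
\end{equation}
Let $V_i=\sum_{k<i}U_k-\sum_{k>i}U_k$, which is independent of $U_i$. Telescoping from $-H_v$ to $H_v$ gives
\[
\tanh H_v=\frac12\sum_i\big[\tanh(V_i+U_i)-\tanh(V_i-U_i)\big]=\sum_i\frac{Y_i(1-\tanh^2V_i)}{1-Y_i^2\tanh^2V_i}.
\]
By comparison and~\eqref{eq:second}, $m_v\ge S(1-C(S+S^2))$. So there are constants $s_0>0$ and $C'$ such that $m_v\ge S/(1+C'S)$ when $S\le s_0$.

When $S\ge s_0$, we have $\E H_v\ge S$ and $\E H_v^2\le C''S^2$. The second-moment inequality gives $\Pr(H_v\ge s_0/2)\ge1/(4C'')$. So $q_v$ is bounded below by a positive constant, and hence so is $m_v\ge\frac\kappa2q_v$. The two cases together give a constant $\Lambda\ge1$ with
\[
\Lambda m_v\ge\frac{\sum_ia_i\Lambda m_i}{1+\sum_ia_i\Lambda m_i}.
\]
Let $\mathcal C_v$ be the effective conductance from $v$ to the leaves below it, divided by $A_v$. Put $c_v=\mathcal C_v/(1+\mathcal C_v)$, with $c_v=1$ at a leaf. The series and parallel laws give $\mathcal C_v=\sum_ia_ic_i$. By induction $\Lambda m_v\ge c_v$, and $c_o=1/(1+\mathcal R)$. This proves the theorem.

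For the corollary, take $\gamma=\theta-t$, so that $A_v=(\theta t)^{|v|}$. Lyons~\cite{ly90} proved that the network with conductances $a^{|v|}$ has finite resistance from the root to infinity whenever $a\br(T)>1$. That resistance bounds $\mathcal R$ for every $n$, which gives the first assertion. If $\br(T)\theta t<1$, there are finite cutsets with $\sum_\Pi A_v$ arbitrarily small. Each of them separates the root from depth $n$ for all large $n$, which gives the second assertion. \qed

\subsection{Proof of Proposition~\ref{prop:short} (short branches)}
Fix an edge with parameters $\theta,t$. Put $p=(1-\theta)/2$, $J=\artanh t$ and $f=f_t$. Then
\[
\E[e^{-U}\mid H=h]=(1-p)e^{-f(h)}+pe^{f(h)}.
\]
For $h\le0$ this is at most $e^{-f(h)}\le e^{-h}$. For $h\ge0$,
\[
e^{-2f(h)}=\frac{e^{-2J}+e^{-2h}}{1+e^{-2J-2h}},\qquad\text{so}\qquad e^{-f(h)}\le e^{-J}+e^{-h}.
\]
Since $f\le J$ and $(1-p)e^{-J}+pe^J=(1-\theta t)/\sqrt{1-t^2}\le\alpha$, both cases give $\E e^{-U}\le\alpha+\E e^{-H}$. Hence $\E e^{-H_v}\le\prod_i(\alpha+\E e^{-H_i})$, and $\E e^{-H}=0$ at the leaves. As $4\alpha^2\le\alpha$, induction gives $\E e^{-H_v}\le4\alpha^2$. Markov's inequality proves the first claim.

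The expression $(1-p)e^{-J}+pe^J$ is increasing in $p$ and convex in $J$. So for $\theta,t\in[1-\delta,1-\delta/2]$ it is largest at $\theta=1-\delta$, with $t$ at an endpoint. The two values are $\sqrt{\delta(2-\delta)}$ and $\frac32\sqrt\delta\,(1-\delta/3)/\sqrt{1-\delta/4}$. Both are at most $\frac32\sqrt\delta$, which proves the second claim. \qed

\end{document}
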